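# On the Optimal Rate of Exponential Stabilization of Spin-½ Systems by Bounded Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a bounded control can drive a continuously measured spin-½ system to a prescribed eigenstate in mean. Without control, the state approaches the pair of eigenstates at the rate $\eta M/2$, where $M$ is the measurement strength and $\eta$ the detection efficiency. For $0<\eta<1$, we prove that no bounded control selects one eigenstate at this rate, unless the system starts there. For a large amplitude bound $U$, the smallest possible loss of rate is $\eta^2(1-\eta)^2M^4/U^3$, up to absolute constants. For state feedback with a large Lipschitz bound $L$, a term of order $\eta(1-\eta)^2M^3/L^2$ is added. An explicit saturated feedback attains both orders. As a consequence, for large $U$ the controllers of Liang, Amini and Mason lose at least order $U^{-2}$, however they are tuned. With perfect detection and no free Hamiltonian, the loss disappears at finite amplitude.

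## I. Introduction

The conditional state of a continuously monitored quantum system obeys a stochastic master equation [1]. When a spin component is measured, the state collapses to one of its eigenstates at random, and feedback is used to select the outcome. Globally stabilizing controllers were constructed in [2], [3], [4].

In [5], Liang, Amini and Mason estimate the speed of this process for a spin-½ system. Without control, the mean Bures distance to the pair of eigenstates decays at the rate $\eta M/2$. With a feedback depending on three parameters $\alpha,\beta,\gamma$, the target eigenstate is almost surely exponentially stable; see [6] for $N$-level systems. The authors of [5] discuss informally how the parameters affect the speed, and leave the optimization of the feedback open. For $\beta>1$, their almost sure estimate, optimized over the auxiliary neighborhood, is $-\eta M$ for all gains. It therefore does not distinguish between these controllers. The rate in mean does, because it is sensitive to the rare trajectories that remain undecided for a long time.

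Exponential stability for pure states and perfect detection is studied in [7]. In [8], a control containing the white-noise measurement output is shown to reach a quarter of the open-loop rate in mean. In [9], a control driven by external white noise gives a positive rate in mean, and simulations suggest that rates comparable to the open-loop one are possible. The controls in [8], [9] are unbounded.

Limits on the rate come from the literature on rapid purification [10], [11], [12]. The strongest one we know is due to Liu, Wang, Li and Ma [13] (see also [14]). For $0<\eta<1$ and a mixed initial state, they show that no Hamiltonian control makes the mean impurity decay at a rate above $\eta M/2$. The same ceiling then holds for the mean infidelity. Since the impurity attains this ceiling without any control, that result cannot tell whether selecting the outcome costs anything. Bounded controls are considered in [15] for time-optimal rotation of pure states, and in [16] for the fidelity reachable under decoherence.

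This paper makes three contributions, all for $0<\eta<1$. First, we show that every bounded control falls strictly short of $\eta M/2$, from every initial state other than the target. Second, we show that a saturation of the feedback $-L\min\{x,z\}$, written in Bloch coordinates, matches our bounds for large gains. Hence, for large $U$, the best rate under the constraint $|u_t|\le U$ is
$$
\frac{\eta M}{2}-\Theta\!\left(\frac{\eta^2(1-\eta)^2M^4}{U^3}\right),
$$
with absolute implied constants, both for the mean Bures distance and for the mean infidelity. We also find the sharp order under a Lipschitz constraint. Third, we deduce that no tuning of the controllers of [5] reaches the optimal order. To our knowledge, neither the positivity of the loss nor its order was known.

Section II presents the model and defines the rate loss. Section III proves the lower bounds. Section IV analyzes the saturated feedback and compares it with that of [5]. Some generator identities are collected in the appendix.

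## II. Preliminaries

### A. System description

Let $W_t$ be a standard Wiener process on a filtered probability space, and let $\mathcal S$ be the set of $2\times2$ density matrices. We consider the model of [5],
$$
\begin{aligned}
d\rho_t={}&\Big(-\tfrac i2[\omega\sigma_z+u_t\sigma_y,\rho_t]+\tfrac M4(\sigma_z\rho_t\sigma_z-\rho_t)\Big)dt\\
&+\tfrac{\sqrt{\eta M}}2\big(\sigma_z\rho_t+\rho_t\sigma_z-2\mathrm{Tr}(\sigma_z\rho_t)\rho_t\big)dW_t,
\end{aligned}\tag{1}
$$
with $M>0$, $\eta\in(0,1]$ and $\omega\in\mathbb R$. The detected and undetected parts of the measurement strength are
$$k=\eta M,\qquad g=(1-\eta)M .$$
We identify $\rho=\frac12(\mathbb 1+x\sigma_x+y\sigma_y+z\sigma_z)$ with the point $\mathbf r=(x,y,z)$ of the unit ball. Then (1) reads $d\mathbf r=\mathbf b\,dt+\sqrt k\,\mathbf G\,dW$, where
$$
\mathbf b=\big(-\omega y-\tfrac M2x+uz,\ \ \omega x-\tfrac M2y,\ \ -ux\big),\qquad \mathbf G=(-xz,\,-yz,\,1-z^2).
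$$
The target is $\bar\rho=\mathrm{diag}(1,0)$, that is, $\mathbf r=(0,0,1)$. The other eigenstate is covered by the symmetry $(\mathbf r,W)\mapsto(-\mathbf r,-W)$. We write
$$
r=|\mathbf r|,\quad S=1-r^2,\quad q=x^2+y^2,\quad R=\sqrt{x^2+z^2},\quad D=1-R^2 .
$$
Itô's formula gives
$$
dS=\big(gq-k(1-z^2)S\big)dt-2\sqrt k\,zS\,dW.\tag{2}
$$
The source $gq$ is the impurity that the undetected signal creates out of coherence. This term is well known [12], and it also governs the different reset problem of [17].

An *admissible control* is a bounded progressively measurable process $u_t$, together with a solution of (1) in $\mathcal S$. Memory, delays and additional randomness are allowed. Every state feedback $u_t=u(\mathbf r_t)$ that is Lipschitz in $\mathbf r$ is admissible. Indeed, the coefficients are then Lipschitz, and the ball is invariant because (2) is linear in $S$ with a nonnegative source.

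### B. Stability in mean and rate loss

The Bures distance to the target satisfies $d_B(\rho,\bar\rho)^2=2-2\sqrt{(1+z)/2}$. Hence
$$
(1-z)/2\le d_B(\rho,\bar\rho)^2\le 1-z.\tag{3}
$$

**Definition II.1.** Fix $\rho_0\ne\bar\rho$ and $p\in[1,2]$. The *rate loss* of an admissible control is
$$
\frac k2+\limsup_{t\to\infty}\frac1t\log\mathbb E\big[d_B(\rho_t,\bar\rho)^p\big].
$$
We denote by $\Delta(U)$ its infimum over admissible controls with $|u_t|\le U$. We denote by $\Delta(U,L)$ its infimum over state feedbacks with $|u|\le U$ and Euclidean Lipschitz constant at most $L$.

The case $p=1$ corresponds to stability in mean as defined in [5], and $p=2$ to the mean infidelity. Our bounds on the loss do not depend on $p$ or $\rho_0$.

**Notation II.2.** For a given control value $u$, the generator is
$$\mathscr Lf=\mathbf b\cdot\nabla f+\tfrac k2\nabla^2f(\mathbf G,\mathbf G).$$
The control enters it through the term $u\mathscr R$, where $\mathscr R=z\partial_x-x\partial_z$. The letters $c,C$ denote positive absolute constants that may change from line to line. We fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Finally, $t_\pm=\max\{\pm t,0\}$.

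## III. Lower Bounds on the Rate Loss

In this section $0<\eta<1$, and $a$ is a length in the Bloch ball with
$$0<a\le1/4,\qquad Ma^2\le k.\tag{4}$$
We construct a function whose expectation cannot decay at the rate $k/2$. Its first part is radial. It perturbs $\sqrt S$, for which $e^{kt/2}\sqrt{S_t}$ is a submartingale; radial comparison functions of this kind are used in [13]. The perturbation slows the decay, at the price of a defect near the center of the ball.

**Lemma III.1.** *Let $0<\mu\le ga^3/(20k)$ and $\lambda=k/2-k\mu^2/4$. There is a smooth radial function $H$ on the ball, proportional to $1-r$ near $r=1$, such that $S/2\le H\le1$ and, for every $u$,*
$$
\mathscr LH+\lambda H\ge\frac g8\,q-\frac{4k\mu}{a}\mathbf 1_{\{r\le a\}} .
$$

*Proof.* Put $s=\operatorname{artanh}r$, so that $S/r^2=1/\sinh^2s$. Take $s_0\ge a$ with $g\sinh^2s_0\ge k$. By (4), $\mu\le a/20$. Choose a smooth nondecreasing function $m:[0,\infty)\to[0,1]$ such that:

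- $m=0$ near $0$, and $m'\le2\mu/a$ on $[0,a]$;
- $m=\mu$ on $[a,s_0]$;
- $m'\le m^2/2$ on $[s_0,\infty)$, and $m=1$ for large $s$.

Set $H=\sqrt S\exp(-\int_0^sm)$. Then $H=\sqrt S$ near the origin. Since $\sqrt S\,e^{-s}=1-r$, the function $H$ is proportional to $1-r$ near $r=1$, and $1\ge H\ge1-r\ge S/2$.

The first two derivatives of $H$ in $r$ are $-(r+m)H/S$ and $(m^2-m'-1)H/S^2$. Lemma A.1(a) gives
$$
\mathscr LH+\frac k2H=\frac{kH}2\Big[(m^2-m')\frac{z^2}{r^2}-\frac{mq}{r^3}\Big]+\frac{gqH}{2S}\Big(1+\frac mr\Big).\tag{5}
$$

Suppose $s\ge a$. Then $r\ge a/2$ and $m^2-m'\ge\mu^2/2$. Using $z^2=r^2-q$, we obtain
$$
\mathscr LH+\lambda H\ge\frac{qH}{2S}\Big[g+\frac mr\Big(g-\frac{kS}{r^2}\Big)-\frac{k\mu^2S}{2r^2}\Big].
$$
The middle term in the bracket is nonnegative for $s\ge s_0$, and at least $-8k\mu/a^3$ otherwise. The last term is at least $-2k\mu/a^3$. Thus the bracket is at least $g/2$, and the right-hand side is at least $gq/8$.

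Suppose $s\le a$. Then $r\le a$ and $m\le2\mu s/a\le4\mu r/a$. Since $q\le r^2$, (5) yields
$$\mathscr LH+\lambda H\ge \frac{gq}4-\frac{3k\mu}a-\frac{k\mu^2}4\ge \frac{gq}8-\frac{4k\mu}a.\qquad\square$$

The second part is not radial, and it is here that the constraint on the control is used. It cancels the defect at the center, at a cost proportional to the coherence $q$. We consider two conditions on the control value:

- **(A)** $|u|\le4ka^{-2}(1+r/a)$.
- **(B)** $|u-u_*|\le ka^{-3}r$ for a constant $u_*$ with $|u_*|\ge4ka^{-2}$, and moreover $|\omega|a^2\le k$.

**Lemma III.2.** *For each of the conditions (A) and (B), there is a smooth function $\Phi\ge-Ca\mathbf 1_{\{r\le2a\}}$, vanishing near $\bar\rho$, such that*
$$
\mathscr L\Phi+\lambda\Phi\ge\frac ka\mathbf 1_{\{r\le a\}}-C\frac k{a^3}\,q\tag{6}
$$
*for all $\lambda\in[0,k]$ and all pairs $(\mathbf r,u)$ satisfying the condition.*

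*Proof.* It suffices to obtain (6) with $ck/a$ in place of $k/a$, and then to divide $\Phi$ by $c$.

**Case (A).** Fix a smooth even convex function $\ell$ with $\ell(t)=|t|$ for $|t|\ge2$ and $\ell''>0$ on $[-1,1]$. Fix a smooth $\kappa:[-1,1]\to[-1,1]$ with $\kappa(t)=\operatorname{sign}t$ for $|t|\ge1/2$. For $v\in\mathbb R^3$, let
$$
\phi(v)=\ell(|v|)-\chi(2|v|)\,v_3-\big(1-\chi(2|v|)\big)|v|\,\kappa(v_3/|v|),
$$
and set $\Phi=a\,\phi(\mathbf r/a)$. Then $\Phi\ge0$, and $\Phi=0$ when $r\ge2a$ and $z\ge r/2$. On the $z$-axis, $\Phi=a\ell(z/a)-z$.

The function $\phi$ is smooth, and homogeneous of degree one for $|v|\ge2$. Its derivatives of orders one to four are therefore bounded. It is also invariant under rotations about the third axis. Hence the $\omega$ term of $\mathscr L\Phi$ vanishes, and $\Phi$ is even in $(x,y)$. Taylor's formula in $(x,y)$ gives
$$
|\Phi_x|+|\Phi_y|\le\frac{C\sqrt q}a,\qquad|\Phi_{xz}|+|\Phi_{yz}|\le\frac{C\sqrt q}{a^2},\qquad\Big|\Phi_{zz}-\frac{\ell''(z/a)}a\Big|\le\frac{Cq}{a^3}.
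$$
Together with $|\nabla^2\Phi|\le C/a$ and (4), this implies
$$
\mathscr L\Phi-u\mathscr R\Phi\ge\frac k{2a}(1-z^2)^2\ell''(z/a)-\frac{Ckq}{a^3}\ge\frac{ck}a\mathbf 1_{\{r\le a\}}-\frac{Ckq}{a^3}.
$$
It remains to bound the control term. For $r\le a$ we have $|\mathscr R\Phi|\le C\sqrt q$. So, for any $\epsilon>0$,
$$|u\mathscr R\Phi|\le \frac{Ck\sqrt q}{a^2}\le\frac{\epsilon k}a+\frac{Ckq}{\epsilon a^3},$$
and we take $\epsilon$ to be a small absolute constant. For $r>a$ and $|z|>r/2$, the function $\Phi$ is locally radial, so $\mathscr R\Phi=0$. For $r>a$ and $|z|\le r/2$, we have $|\mathscr R\Phi|\le Cr$, $|u|\le8kr/a^3$ and $r^2\le4q/3$. Thus $|u\mathscr R\Phi|\le Ckq/a^3$. Since $\lambda\Phi\ge0$, this case is settled.

**Case (B).** Write $\chi_a=\chi(r/a)$ and set
$$
\Phi_1=\frac k{a^3u_*}\,xz\,\chi_a^4,\qquad\Phi_2=\frac{r^2}a\,\chi(2r/a).
$$
For $r\le2a$ we have $u/u_*\in[1/2,3/2]$. Therefore
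$$
u\mathscr R\Phi_1=\frac k{a^3}\frac u{u_*}(z^2-x^2)\chi_a^4\ge\frac k{a^3}\Big(\frac{r^2}2\chi_a^4-2q\Big).
$$
Moreover $\Phi_1=x\Gamma$, where $|\nabla^j\Gamma|\le Ca^{-j}\chi_a^2$ for $j=0,1,2$. Every other term of $\mathscr L\Phi_1+\lambda\Phi_1$ contains a factor $x$ or $y$. Since $M+|\omega|\le2k/a^2$, their sum is at most $Ck\sqrt q\,\chi_a^2/a^2$ in absolute value.

The function $\Phi_2$ is nonnegative, radial and supported in $\{r\le a\}$. By (2) and (4), $\mathscr L\Phi_2\ge k/(2a)$ for $r\le a/2$. By scaling, $\mathscr L\Phi_2\ge-Ck/a$ for $a/2\le r\le a$. On this shell, $r^2\chi_a^4/2\ge a^2/8$. Hence, for a small absolute $\epsilon>0$, the function $\Phi=\Phi_1+\epsilon\Phi_2$ satisfies
$$
\mathscr L\Phi+\lambda\Phi\ge\frac k{a^3}\big(ca^2\chi_a^4-2q-Ca\sqrt q\,\chi_a^2\big)\ge\frac k{a^3}\Big(\frac c2a^2\chi_a^4-Cq\Big).
$$
Finally, $|\Phi|\le Ca\mathbf 1_{\{r\le2a\}}$. $\square$

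**Theorem III.3 (Unavoidable loss).** *Let $0<\eta<1$ and $\rho_0\ne\bar\rho$. An admissible control satisfies*
$$
\liminf_{t\to\infty}\frac1t\log\mathbb E[1-z_t]\ge-\frac k2+\delta
$$
*in each of the following situations:*

*(i) $|u_t|\le U$ for all $t$, with $\displaystyle\delta=c\,\frac{k^2g^2}{(U+M)^3}$;*

*(ii) $|u_t-u_*|\le Lr_t$ for all $t$ and some constants $u_*\in\mathbb R$, $L>0$, with $\displaystyle\delta=c\,g^2\min\Big\{\frac k{L^2},\frac{k^2}{(M+|\omega|)^3}\Big\}$.*

*Proof.* **Step 1: choice of the scale.** In situation (i), take $a^2=k/(U+16M)$. Then (4) and (A) hold. In situation (ii), take
$$a=\min\big\{(k/L)^{1/3},\ (k/(16M+|\omega|))^{1/2}\big\}.$$
Then (4) holds. Condition (A) holds if $|u_*|\le4k/a^2$, and (B) holds otherwise. In both situations, it suffices to prove the claim with $\delta=cg^2a^6/k$.

**Step 2: the test function.** Let $\mu=c_0ga^3/k$, $\lambda=k/2-k\mu^2/4$ and $\Psi=H+4\mu\Phi$. If the absolute constant $c_0$ is small enough, the two lemmas give
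$$\mathscr L\Psi+\lambda\Psi\ge gq/16 .$$
For small $c_0$ we also have $\Psi\ge S/4$, because $H\ge S/2$ and $S\ge3/4$ on $\{r\le2a\}$. Near $\bar\rho$, the function $\Psi$ is proportional to $1-r\le1-z$. By compactness, $\Psi\le C_*(1-z)$ on the ball for some finite $C_*$.

**Step 3: conclusion.** Itô's formula yields
$$
C_*e^{\lambda t}\,\mathbb E[1-z_t]\ge\Psi(\mathbf r_0)+\frac g{16}\int_0^t\mathbb E[q_s]\,ds .
$$
The right-hand side is nonnegative and nondecreasing. If it is positive at some time, the claim follows with $\delta=k\mu^2/4=c_0^2g^2a^6/(4k)$. Otherwise $r_0=1$ and $q_t\equiv0$ almost surely. Then $\mathbf r_0=(0,0,-1)$ and $z_t$ has no drift, so $\mathbb E[1-z_t]=2$ for all $t$, and the claim holds again. $\square$

## IV. Exponential Stabilization by Saturated Feedback

### A. Global exponential stabilization in mean

Let $\operatorname{sat}(t)=\max\{-1,\min\{t,1\}\}$. For $a>0$, consider the feedback
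$$
u=-\frac k{a^2}\operatorname{sat}\Big(\frac{\min\{x,z\}}a\Big).\tag{7}
$$
It vanishes at $\bar\rho$, its amplitude is at most $k/a^2$, and its Lipschitz constant is at most $k/a^3$. Throughout this subsection, $u$ is given by (7) and $U=k/a^2$.

Write $x=R\sin\theta$ and $z=R\cos\theta$, so that $\mathscr R=\partial_\theta$. The feedback turns the state toward $\theta=0$ and away from $\theta=\pi/2$. On the repelling half-plane $\theta=\pi/2$ the noise is transversal, so the state leaves it quickly.

We look for a Lyapunov function of the form $\sqrt E$. Define
$$
\mathscr BE=\mathscr LE+kz\,\mathbf G\cdot\nabla E+k(1+z^2)E .
$$
By Lemma A.1(b), an inequality $\mathscr BE\le2\delta E$ implies $\mathscr L\sqrt E\le-(k/2-\delta)\sqrt E$ wherever $E>0$. The first ingredient of $E$ measures the distance from the positive $z$-axis in the $(x,z)$ plane.

**Lemma IV.1.** *There are absolute constants $K,c_1,c_2>0$ with the following property. Suppose $Ma^2+|\omega|a\le c_1k$, and let $\mathcal C=\{R\le Ka\}$. Then $Ka\le1/2$, and there is a $C^2$ function $Q(x,z)\ge c(x^2+z_-^2)$ such that $Q\le Cx^2$ near $\bar\rho$, $Q\le Ca^2$ on $\mathcal C$, and*
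$$
\mathscr BQ\le-c_2UQ+CUa\sqrt Q\,\mathbf 1_{\mathcal C}+C\omega^2y^2/U.\tag{8}
$$

*Proof.* The hypothesis gives $a^2\le c_1$. We choose $c_1$ last, so we may assume $a\le1/4$ and $Ka\le1/2$.

Fix a smooth $2\pi$-periodic function $\Theta$ with $\Theta=\sin^2\theta$ for $|\theta|\le\pi/4$, $\Theta'>0$ on $(0,\pi/2)$ and $\Theta'<0$ on $(\pi/2,2\pi)$. Set
$$
Q_0=R^2\Theta(\theta),\qquad Q_1=x_+^3/h,\qquad h=\sqrt{a^2+z^2}.
$$
Then $Q_0\ge c(x^2+z_-^2)$ and $|\partial_xQ_0|\le C\sqrt{Q_0}$. For functions of $(x,z)$, Lemma A.1(c) gives
$$
\mathscr B=(u\mathscr R+\mathscr N)+k-\big(\tfrac M2x+\omega y\big)\partial_x,\tag{9}
$$
with $\mathscr N$ as defined there. In Steps 1–3 we assume $R\ge K_0a$, where $K_0\ge15$ is fixed in Step 2. In particular $h\le2R$.

**Step 1.** We claim that $(u\mathscr R+\mathscr N)Q_1\le-UQ_1/20$. Only $x>0$ needs to be considered. There $uz\le0$, and
$$
u\mathscr RQ_1=-|uz|\Big(\frac3x+\frac x{h^2}\Big)Q_1\le0 .
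$$
Differentiating $x^3\big(a^2(1+tz)^2+(z+t)^2\big)^{-1/2}$ twice at $t=0$, we find
$$
\mathscr NQ_1=\frac k2\Big(\frac{3(1+a^2)^2z^2}{h^4}-\frac{1+a^2z^2}{h^2}\Big)Q_1\le\frac k2\,\frac{3z^2-a^2}{h^4}\,Q_1 .
$$
If $|z|\le a/2$, this is at most $-2UQ_1/25$, and the claim holds.

Let $|z|\ge a/2$. Then $h\le\sqrt5|z|$, $|u|\ge\frac U2\min\{1,x/a\}$, and
$$\mathscr NQ_1\le\frac{3Ua}{2h}Q_1\le\frac{UR}{10h}Q_1.$$
If $x\le a$, then $R\le3|z|$ and $3|uz|/x\ge UR/(2a)\ge UR/(2h)$. If $x\ge a$, then
$$|uz|\Big(\frac3x+\frac x{h^2}\Big)\ge\frac U{2\sqrt5}\Big(\frac hx+\frac xh\Big)\ge\frac{UR}{5h}.$$
In both cases $(u\mathscr R+\mathscr N)Q_1\le-URQ_1/(10h)\le-UQ_1/20$.

**Step 2.** The signs of $u$ and $\Theta'$ are opposite, so $u\mathscr RQ_0\le0$. By homogeneity, $\mathscr NQ_0=\frac k2\partial_z^2Q_0$. This vanishes for $|\theta|\le\pi/4$. Elsewhere $\Theta\ge1/2$, so it is at most $Ck\le CUQ_0/K_0^2$. We distinguish three sectors.

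- For $|\theta|\le\pi/4$, we have $u\mathscr RQ_0=-2Uz|x|\min\{1,|x|/a\}\le-2UQ_0$, since $z\ge\max\{|x|,a\}$.
- For $3\pi/4\le\theta\le7\pi/4$, we have $u=U$ and $\Theta'\le-c\Theta$. Thus $u\mathscr RQ_0\le-cUQ_0$.
- For $\pi/4\le\theta\le3\pi/4$, we have $x\ge R/\sqrt2$. Thus $Q_0\le CQ_1$.

Combining these facts with Step 1, and taking $K_0$ to be a large absolute constant, we obtain
$$(u\mathscr R+\mathscr N)\tilde Q\le-cU\tilde Q,\qquad \tilde Q:=Q_0+Q_1.$$

**Step 3.** We have $x\partial_xQ_1=3Q_1$ and $0\le\partial_xQ_1\le3|x|+3Q_1/a$. The remaining terms of (9), applied to $\tilde Q$, are therefore at most
$$
C(M+|\omega|/a)\tilde Q+C|\omega y|\sqrt{\tilde Q}\le Cc_1U\tilde Q+C|\omega y|\sqrt{\tilde Q}.
$$
For small $c_1$, Young's inequality gives $\mathscr B\tilde Q\le-c_2U\tilde Q+C\omega^2y^2/U$.

**Step 4.** Put $K=2K_0$, $Q_2=a^2\chi(R/(K_0a))^4$ and
$$Q=\big(1-\chi(R/a)\big)Q_0+Q_1+Q_2 .$$
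Then $Q/a^2$ is a fixed $C^2$ function of $(x/a,z/a)$, and the stated bounds on $Q$ follow. Outside $\mathcal C$, (8) is Step 3. On $\mathcal C$, the $x$ and $z$ components of $\mathbf b$ are at most $Ck/a$ in absolute value.

For $R\le K_0a$, scaling gives $|\mathscr BQ|+UQ\le Ck$. Since $Q\ge a^2$ there, $k\le Ua\sqrt Q$, and (8) holds.

For $K_0a\le R\le Ka$, we have $Q=\tilde Q+Q_2$ and $|\nabla^jQ_2|\le Ca^{1-j}\sqrt{Q_2}$ for $j=0,1,2$. Hence $|\mathscr BQ_2|+UQ_2\le CUa\sqrt Q$, and (8) follows from Step 3. $\square$

The next lemma provides functions that absorb sources supported on $\mathcal C$.

**Lemma IV.2.** *Under the hypothesis of Lemma IV.1, let $0<\mu\le a$ and $\nu=g/(2M+2|\omega|)$. There are functions $F(R),\Lambda(R)$, of class $C^2$ on the ball and with values in $[1,2]$, such that*
$$
\mathscr B(DF)\le3k\mu^2D-\frac{ck\mu}a\mathbf 1_{\mathcal C}+4gx^2+8|\omega xy|,\tag{10}
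$$
$$
\mathscr B(y^2\Lambda)\le-\frac g2y^2-\frac{ck\nu}ay^2\mathbf 1_{\mathcal C}+4|\omega xy|.\tag{11}
$$

*Proof.* We use Lemma A.1(d). Let $\xi=\sqrt{a^2+R^2}$. On $\mathcal C$ we have $D^2a^2/\xi^3\ge c/a$. Define
$$
J=\Big(1-\mu\int_0^R\frac{t\,dt}{(1-t^2)\sqrt{a^2+t^2}}\Big)_+,\qquad F=1+J^3,\qquad\Lambda=2-\nu\xi .
$$
The integral is a smooth function of $R^2$ for $R<1$ and diverges as $R\to1$. So $F$ is $C^2$ and equals $1$ near $R=1$. Also $J\ge1/2$ on $\mathcal C$. We compute
$$
\frac{DF'}R=-\frac{3\mu J^2}\xi,\qquad D(DF')'=6\mu^2J\frac{R^2}{\xi^2}-3\mu J^2D\frac{a^2}{\xi^3}.
$$
Both quantities are at most $6\mu^2-3\mu J^2Da^2/\xi^3$. Moreover $D|F'|/(2R)\le3\mu/(2a)\le3/2$. This proves (10).

Similarly, $D\xi'/R$ and $D(D\xi')'$ are both at least $D^2a^2/\xi^3-2$, and $|gx^2+2\omega xy|/(2\xi)\le g/2+|\omega|$. Hence
$$\mathscr G\xi\ge \frac{ck}a\mathbf 1_{\mathcal C}-M-|\omega|,$$
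which proves (11). $\square$

**Theorem IV.3 (Attainment).** *Let $0<\eta<1$. There is $a_0=a_0(\eta,M,\omega)>0$ such that, for $0<a\le a_0$, the feedback (7) gives*
$$
\mathbb E[d_B(\rho_t,\bar\rho)]\le C_*\,d_B(\rho_0,\bar\rho)\,e^{-(k/2-\delta)t},\qquad\delta=\frac{Cg^2a^6}k<\frac k2,
$$
*for all $\rho_0\in\mathcal S$ and $t\ge0$. Here $C$ is absolute, and $C_*$ depends on $a,\eta,M,\omega$.*

*If $\omega=0$, one can take $a_0=c\sqrt\eta$. If $\omega=0$, $\eta=1$ and $a\le c$, the estimate holds for every $\delta>0$, with $C_*$ depending also on $\delta$.*

*Proof.* We construct $E$ with $\mathscr BE\le3k\mu^2E$, first for $\omega=0$ and then for $\omega\ne0$.

**Step 1: $\omega=0$.** Let $g'=g$ if $\eta<1$, and let $g'\in(0,M]$ be arbitrary if $\eta=1$. Set
$$E=DF+\frac{Ag'}UQ,\qquad\mu=\frac{A'g'a^3}k .$$
By (8), (10) and the bounds on $Q$,
$$
\mathscr BE\le3k\mu^2D+(C-c_2A)g'Q+(CA-cA')g'a^2\mathbf 1_{\mathcal C}.
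$$
Choose $A$, and then $A'$, as large absolute constants. Then $\mathscr BE\le3k\mu^2E$. The hypotheses of both lemmas hold when $a\le c\sqrt\eta$, with $c$ small.

**Step 2: $\omega\ne0$ and $\eta<1$.** A further term is needed to absorb $|\omega xy|$ while keeping $A$ independent of $\omega$. Put
$$Y=y^2+a^4D,\qquad\tau=\frac Y{Q+Y},\qquad P=\frac{QY}{Q+Y}.$$
The denominator vanishes only at $\bar\rho$, where we set $P=0$. As a function of $(Q,Y)$, $P$ is concave and homogeneous of degree one. The chain rule and Euler's identity therefore give, away from $\bar\rho$,
$$\mathscr BP\le\tau^2\mathscr BQ+(1-\tau)^2\mathscr BY.$$
We have $\mathscr BY\le gx^2+4|\omega xy|$ and $\tau^2\sqrt Q\le\sqrt Y\le|y|+a^2$. Hence
$$
\frac1U\mathscr BP\le-c_2\tau^2Q+Ca(|y|+a^2)\mathbf 1_{\mathcal C}+o(1)(Q+y^2).\tag{12}
$$
Here and below, $o(1)$ and $O(\cdot)$ refer to $a\to0$ with $\eta,M,\omega$ fixed, uniformly on the ball.

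Next, there is $N=N(g,\omega)$, independent of $a$, such that
$$
12|\omega xy|\le gQ+\frac g4y^2+c_2N\tau^2Q.\tag{13}
$$
Indeed, $12|\omega xy|\le B|y|\sqrt Q$ with $B=C|\omega|$. If $B|y|\le g\sqrt Q$, then (13) is immediate. Otherwise $\tau\ge\tau_0:=g^2/(g^2+B^2)$. Since $B|y|\sqrt Q\le gy^2/4+B^2Q/g$, it suffices to take $N=B^2/(c_2g\tau_0^2)$.

Now set
$$
E=DF+\frac{Ag}UQ+y^2\Lambda+\frac NUP,\qquad\mu=\frac{A'ga^3}k .
$$
Combining (8) and (10)–(13), we obtain
$$
\begin{aligned}
\mathscr BE\le{}&3k\mu^2D+(C-c_2A)gQ-\frac g4y^2+o(1)(Q+y^2)\\
&+\Big[(CA-cA')ga^2+CNa(|y|+a^2)-\frac{ck\nu}ay^2\Big]\mathbf 1_{\mathcal C}.
\end{aligned}
$$
Maximizing over $|y|$ shows that the last two terms in the bracket sum to at most $O(a^3)$. Choose absolute constants $A,A'$ with $C-c_2A\le-1$ and $CA-cA'\le-1$. For small $a$, the hypotheses of both lemmas hold and $\mathscr BE\le3k\mu^2D\le3k\mu^2E$.

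**Step 3: conclusion.** In both cases, $E/(1-z)$ is bounded above and below by positive constants depending on the parameters. The lower bound follows from
$$D+x^2+z_-^2=1-z_+^2\ge(1-z)/2.$$
The upper bound follows from $\max\{D,x^2,y^2\}\le2(1-z)$, from $P\le Q$, and from $Q\le Cx^2$ near $\bar\rho$. By (3), $\sqrt E$ is comparable to $d_B(\cdot,\bar\rho)$.

Away from $\bar\rho$, the function $\sqrt E$ is $C^2$, and Lemma A.1(b) gives $\mathscr L\sqrt E\le-(k/2-\delta)\sqrt E$ with $\delta=3k\mu^2/2$. The state $\bar\rho$ is absorbing. We apply Itô's formula up to the first time at which $E\le1/n$, and let $n\to\infty$ using Fatou's lemma. This shows that $e^{(k/2-\delta)t}\sqrt{E(\mathbf r_t)}$ is a supermartingale, and the estimate follows.

For $\eta<1$ we have $\delta=Cg^2a^6/k$, and $\delta<k/2$ because $\mu\le a\le1/4$. For $\eta=1$ and $\omega=0$, the number $g'$, and hence $\delta$, can be taken arbitrarily small without changing the feedback. $\square$

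Under the assumptions of Theorem IV.3, the feedback (7) also keeps the almost sure bound of [5]. The supermartingale above gives $\rho_t\to\bar\rho$ almost surely. Near $\bar\rho$ we have $ux\le0$, and
$$d\log(1-z)=\Big(\frac{ux}{1-z}-\frac k2(1+z)^2\Big)dt-\sqrt k(1+z)\,dW .$$
Therefore $\limsup_{t\to\infty}t^{-1}\log d_B(\rho_t,\bar\rho)\le-\eta M$ almost surely.

### B. Optimal rate and effect of the controller parameters

**Theorem IV.4 (Sharp order of the loss).** *There are absolute constants $c,C>0$ with the following property. For all $\eta\in(0,1)$, $M>0$ and $\omega\in\mathbb R$, there is $U_0$ such that, for all $U,L\ge U_0$, $\rho_0\ne\bar\rho$ and $p\in[1,2]$,*
$$
c\,\frac{k^2g^2}{U^3}\le\Delta(U)\le C\,\frac{k^2g^2}{U^3},
$$
$$
c\Big(\frac{k^2g^2}{U^3}+\frac{kg^2}{L^2}\Big)\le\Delta(U,L)\le C\Big(\frac{k^2g^2}{U^3}+\frac{kg^2}{L^2}\Big).
$$
*If $\omega=0$, the first line holds for all $U\ge CM$.*

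*Proof.* By (3), $c(1-z)\le d_B^p\le Cd_B$. For $U\ge M$, Theorem III.3(i) gives the lower bound $ck^2g^2/U^3$ in both lines. An $L$-Lipschitz feedback satisfies the hypothesis of Theorem III.3(ii) with $u_*=u(0,0,0)$. For $L^2\ge(M+|\omega|)^3/k$, this gives the lower bound $ckg^2/L^2$. Averaging the two bounds gives their sum, up to a constant.

For the upper bounds, apply Theorem IV.3 with $a=(k/U)^{1/2}$ and with $a=\max\{(k/U)^{1/2},(k/L)^{1/3}\}$, respectively. $\square$

Thus memory, discontinuities and randomization improve on (7) by at most a constant factor in the loss. On the other hand, a state feedback needs a Lipschitz constant of order at least $U^{3/2}/\sqrt k$ to make full use of a large amplitude $U$.

We now turn to the controllers of [5], which in Bloch coordinates read
$$
u=\alpha\Big(\frac{1-z}2\Big)^{\beta/2}-\gamma x,\qquad\alpha>0,\quad\beta\ge1,\quad\gamma\ge0.\tag{14}
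$$

**Corollary IV.5.** *Let $0<\eta<1$. Every feedback (14) with $\max_{\mathcal S}|u|\le U$ has rate loss at least*
$$c\,g^2\min\Big\{\frac k{U^2},\frac{k^2}{(M+|\omega|)^3}\Big\}.$$

*Proof.* Evaluating $u$ at $(0,0,-1)$ and $(-1,0,0)$ shows that $\alpha,\gamma\le U$. The function $\psi(z)=((1-z)/2)^{\beta/2}$ is convex or concave on $[-1,1]$. Hence $(\psi(z)-\psi(0))/z$ is monotone, and its absolute value is largest at $z=1$ or $z=-1$. There it is at most $1$, since $0\le\psi\le1$. Thus $|u-u(0,0,0)|\le(\alpha+\gamma)r\le2Ur$ for every $\beta$, and Theorem III.3(ii) applies. $\square$

For a fixed system with $0<\eta<1$, a small loss $\varepsilon$ therefore requires an amplitude of order at least $\varepsilon^{-1/2}$ within the family (14). The optimal order is $\varepsilon^{-1/3}$.

We close with an informal explanation of these exponents, which is not used in the proofs. Instantaneous rotations could keep the state on a half-axis without creating coherence, as in [12]. However, the noise randomizes a Bloch vector of length $a$ in a time $a^2/k$. A constrained controller can therefore orient the vector only when $U\gtrsim k/a^2$ and $La\gtrsim k/a^2$. Turning it creates coherence $q\approx a^2$ in a layer of width $a$.

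Up to the factor $e^{-kt/2}$, the mean of $\sqrt S$ then behaves like a Feynman–Kac functional of a one-dimensional Brownian motion, with a potential of height $ga^2$ and width $a$. A weak potential in one dimension has a bound state whose energy is quadratic in its integral [18]. This suggests the loss $(ga^3)^2/k$ found above.

## V. Conclusions and Future Works

For a spin-½ system with imperfect detection, selecting an eigenstate by a bounded control is strictly slower in mean than quantum state reduction. For large amplitude and Lipschitz bounds, we have determined the loss up to absolute constants and attained it with an explicit static feedback. In this regime, the order of the loss does not depend on $\omega$.

Our constants are not optimized, and we have not proved that $U^3\Delta(U)$ converges. The case $\eta=1$ with $\omega\ne0$ is not treated. It would also be interesting to find the corresponding law for $N$-level angular momentum systems, where a rotation cannot exchange two neighboring levels without populating others.

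## Appendix

The operator $\mathscr N$ below is the second-order part of the generator of the linear (unnormalized) filter [1], acting on functions that are homogeneous of degree two.

**Lemma A.1.** *The following statements hold for $C^2$ functions. Primes denote derivatives in $r$ or $R$, and at $r=0$ or $R=0$ the formulas are understood by continuity.*

*(a) For $f=f(r)$,*
$$\mathscr Lf=\frac k2\frac{z^2}{r^2}S^2f''+\frac q{2r}\Big(\frac{kS}{r^2}-g\Big)f'.$$

*(b) Where $E>0$, $\ \mathscr L\sqrt E+\frac k2\sqrt E\le\mathscr BE/(2\sqrt E)$.*

*(c) $\mathscr BE=\mathbf b\cdot\nabla E+kE+\mathscr NE$, where*
$$\mathscr NE=\frac k2\frac{d^2}{dt^2}\Big|_{t=0}(1+tz)^2E\Big(\frac{(x,y,z+t)}{1+tz}\Big).$$

*(d) $\mathscr BD=gx^2+2\omega xy$ and $\mathscr By^2=-gy^2+2\omega xy$. For $Z\in\{D,y^2\}$ and $f=f(R)$, we have $\mathscr B(Zf)=f\mathscr BZ+Z\mathscr Gf$, where*
$$
\mathscr Gf=\frac k2\Big[\frac{z^2}{R^2}D(Df')'+\frac{x^2}{R^2}\frac{Df'}R\Big]-\frac{f'}{2R}(gx^2+2\omega xy).
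$$

*Proof.* (a) Equation (2) gives $\mathbf G\cdot\nabla r=zS/r$ and $\mathscr Lr=\frac q{2r}(kS/r^2-g)$. The chain rule gives the result.

(b) Write $w=\mathbf G\cdot\nabla E$. Then $2\sqrt E\,\mathscr L\sqrt E=\mathscr LE-kw^2/(4E)$, and $-w^2/(4E)\le zw+z^2E$.

(c) The argument of $E$ equals $\mathbf r+\frac t{1+tz}\mathbf G$. Expanding to second order in $t$ gives
$$\mathscr NE=\tfrac k2\nabla^2E(\mathbf G,\mathbf G)+kz\,\mathbf G\cdot\nabla E+kz^2E.$$

(d) A direct computation gives $\mathbf G\cdot\nabla Z=-2zZ$ for both choices of $Z$, together with
$$\mathscr LD=gx^2+2\omega xy-k(1-z^2)D,\qquad\mathscr Ly^2=2\omega xy-(M-kz^2)y^2.$$
This yields the formulas for $\mathscr BZ$, and the product rule with $\mathscr Gf=\mathscr Lf-kz\,\mathbf G\cdot\nabla f$. Finally,
$$\mathbf G\cdot\nabla R=\frac{zD}R,\qquad \mathscr LR=\frac1{2R}\Big(\frac{kDx^2}{R^2}-gx^2-2\omega xy\Big),$$
and the chain rule gives the stated form of $\mathscr G$. $\square$
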